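\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{asm}{Assumption}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbU}{\mathbb{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}

\title{Learning Distributionally Robust Individualized Treatment Rules\\ with the Optimal Regret Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
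\maketitle

\begin{abstract}
A distributionally robust individualized treatment rule (DR-ITR) maximizes the worst-case value over the covariate distributions whose density ratio to the training distribution lies in an $L^k$ ball. The regret bound of Mo, Qi and Liu contains the sup-norm error of an estimated conditional treatment effect (CTE), so it is slower than root-$n$ at every finite smoothness. In this paper, we determine the optimal exponent of the regret against the best rule in a restricted class. Suppose the CTE is $s$-H\"older in $p$ covariates and, as in their work, its distribution has a bounded density. With $q=k/(k-1)$, the exponent in a randomized trial is
\[
\min\left\{\frac12,\ \frac{2s}{p},\ \frac{(q+1)s}{2s+p}\right\}
\]
when the covariate density is bounded below. For arbitrary covariate distributions, the last denominator becomes $3s+p$. A single debiased DR-ITR attains both exponents for every class with a finite entropy integral, and neither can be improved even for a class of two rules. We also show that when the benchmark is the unrestricted optimal rule and the class approximates it, the CTE error can be removed from the bound altogether.
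\end{abstract}

\section{Introduction}\label{sec:intro}

In medicine and public policy, the same treatment can help some individuals and harm others. An \textit{individualized treatment rule (ITR)} uses covariates to decide who receives which treatment. It can be learned by modeling the outcome \citep{qian2011} or by maximizing an estimated value function \citep{zhao2012}. When the rule is applied to the training population, the second approach has regret of order $n^{-1/2}$ against the best rule in a VC class \citep{kitagawa2018,athey2021}. In a randomized trial, this needs no smoothness of the \textit{conditional treatment effect (CTE)} $C$.

The best rule in a restricted class can change with the covariate distribution. \citet{mo2021} therefore introduced the \textit{distributionally robust ITR (DR-ITR)}, which guards against all covariate density ratios of $L^k$-norm at most $c$. Their main result, Proposition 5, assumes that $C(X)$ is bounded and has a bounded density. For a plug-in DR-ITR over a Gaussian kernel class with approximation exponent $\beta\le1$, it bounds the regret with probability $1-\delta$ by
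\begin{equation}\label{eq:mql}
K_0\sqrt{\log(2/\delta)}\,n^{-\beta/(2\beta+1)}+K_1\|\widehat C_n-C\|_\infty .
\end{equation}
Over an $s$-H\"older ball in $p$ dimensions, the optimal order of the last term is $(\log n/n)^{s/(2s+p)}$ \citep{stone1982}. This leaves open how much of the cost of estimating $C$ has to be paid.

Several works bear on this question. For $k=\infty$, \citet{jeong2020} and \citet{kallus2023} evaluated worst-case treatment effects with a first-order correction. Under a density condition, the remainder of such a correction is quadratic in the CTE error. This corresponds to the exponent $2s/(2s+p)$, which reaches $1/2$ at $s=p/2$. \citet{duchi2023} obtained dimension-dependent upper and lower bounds for robust learning with Lipschitz conditional risks, without a density condition. Root-$n$ regret is available when the adversary may also change the outcome distribution \citep{si2023,kallus2022}. \citet{mandal2026} stated root-$n$ bounds for a worst-case objective built on doubly robust scores. The adversary in that empirical objective reweights the scores together with their noise. For covariate changes alone, we show that a known propensity score is not enough for root-$n$ regret.

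In this paper, we propose a debiased DR-ITR and prove that its regret exponent is optimal. Let $q=k/(k-1)$. Put $\alpha=2$ if the covariate density is bounded below, and $\alpha=3$ if the covariate distribution is arbitrary. Define
\begin{equation}\label{eq:rho}
\rho_0:=\frac{(q+1)s}{\alpha s+p},\qquad \rho:=\min\left\{\frac12,\ \frac{2s}{p},\ \rho_0\right\}.
\end{equation}
Theorem \ref{thm:upper} replaces the CTE term of (\ref{eq:mql}) by $n^{-\rho}$, with one logarithm in a boundary case. It holds against the best rule in the class, so the class need not approximate the unrestricted optimum. Theorem \ref{thm:lower} gives a lower bound $n^{-\rho-o(1)}$ for all $k,c,s,p$ and both values of $\alpha$. When $\alpha=2$, the exponent $\rho$ always exceeds $s/(2s+p)$. It also exceeds the first-order exponent whenever $k<\infty$ and $s<p/2$. For the $\chi^2$ ball ($k=2$), the root-$n$ threshold drops from $p/2$ to $p/4$. To our knowledge, these upper and lower bounds are new.

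Several of our tools come from earlier work. Polynomial approximation and moment-matching priors for nonsmooth functionals are due to \citet{lepski1999} and \citet{cai2011}. Higher-order bias correction, and the threshold $p/4$ for smooth functionals, appear in \citet{robins2008} and, without smoothness of the covariate density, in \citet{liu2017}. Matching that reproduces polynomials was used for linear functionals by \citet{holzmann2024}. Our two covariate regimes parallel those of \citet{audibert2007} in classification, and our use of a rough covariate density in a lower bound is in the spirit of \citet{aronow2026}. The new steps are to match at a different spatial scale for each frequency of the dual loss, to do so for an arbitrary configuration of covariates, and to build hard instances in which $C(X)$ keeps a bounded density.

Section \ref{sec:method} constructs the debiased DR-ITR. Section \ref{sec:theory} states the regret bounds, and Section \ref{sec:discuss} discusses what remains open. All proofs are in the Supplementary Material that follows.

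\section{Methodology}\label{sec:method}

In this section, we recall the dual form of the robust risk. We then split the dual loss into polynomials and estimate each of them from matched neighbors.

\subsection{The DR-Risk Function}

We observe $n$ independent copies of $(X,A,Y)$, with covariates $X\in\cX=[0,1]^p$, treatment $A\in\{\pm1\}$ and outcome $Y=Y(A)$. The CTE is $C(x)=\E[Y(1)-Y(-1)|X=x]$. Each subject has a \textit{score} $\Gamma_i$, a fixed function of $(X_i,A_i,Y_i)$ whose conditional mean is within $\varepsilon$ of $C(X_i)$. In a randomized trial with propensity score $\pi$, we take $\Gamma=AY/\pi(A|X)$ and $\varepsilon=0$.

Fix $k\in(1,\infty]$ and $c>1$, with $q=1$ when $k=\infty$. The DR-risk of an ITR $d:\cX\to\{\pm1\}$ is
\[
\sup\big\{-\E[w(X)C(X)d(X)]:\ w\ge0,\ \E w(X)=1,\ \|w(X)\|_k\le c\big\}.
\]
For $g:\cX\to[0,1]$, define
\begin{align*}
\Phi(g,\eta)&:=\E\big\{g(X)[C(X)-\eta]_+^q+[1-g(X)][-C(X)-\eta]_+^q\big\},\\
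\cR(g)&:=\inf_{\eta\in\bbR}\big\{c\,\Phi(g,\eta)^{1/q}+\eta\big\}.
\end{align*}
For $g=\one[d=-1]$, $\cR(g)$ equals the DR-risk of $d$ (\citealp{duchi2021}; \citealp[Corollary 3]{mo2021}), and we also write it as $\cR(d)$. For $g=\psi(f)/2$, where $\psi$ is the smoothed ramp loss, it is the DR-$\psi$-risk of the decision function $f$ in \citet{mo2021}.

We cover both cases by allowing any pointwise measurable class $\cG$ of functions $g$. Its complexity is
\[
J:=\int_0^1\sup_\mu\sqrt{1+\log \mathcal N(u,\cG,L^2(\mu))}\,du,
\]
where $\mathcal N$ is the covering number and $\mu$ ranges over finitely supported probability measures. A class of ITRs with VC dimension $V\ge1$ has $J=O(\sqrt V)$.

\subsection{Polynomial Decomposition of the Dual Loss}

Fix a kernel $\kappa$ whose Fourier transform is real, even, smooth, supported in $[-1,1]$ and equal to $1$ near $0$. For $T>0$, let
\[
\phi_T(z):=\int(z-y/T)_+^q\,\kappa(y)\,dy.
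\]
We call $T\in\{1,2,4,\dots\}$ a \textit{level}. Let $P_{T,\eta}$ be the Taylor polynomial of degree $T^2$ at $z=0$ of $z\mapsto\phi_T(z-\eta)$. Put
\[
Q_{1,\eta}:=P_{1,\eta},\qquad Q_{T,\eta}:=P_{T,\eta}-P_{T/2,\eta}\quad(T\ge2).
\]
Lemma \ref{lem:poly} shows that $(z-\eta)_+^q=\sum_TQ_{T,\eta}(z)$. It also shows that $Q_{T,\eta}$ has height $O(T^{-q})$ and is concentrated within distance $1/T$ of $\eta$.

\subsection{Matching}\label{sec:match}

Let $D$ be the dimension of the space of polynomials on $\bbR^p$ of degree less than $s$. Fix a level $T$, put $N=T^2$ and $m=DN$, and suppose $m\le n$. A \textit{stencil} for subject $i$ is a set $\cS$ of other subjects, with weights $w_{ij}$ such that
\[
\sum_{j\in\cS}|w_{ij}|\le2D,\qquad \sum_{j\in\cS}w_{ij}P(X_j)=P(X_i)\quad\text{for all $P$ of degree less than $s$}.
\]
We want $N$ disjoint nearby stencils for each subject. There are two ways to find them.
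\begin{itemize}
\item[(M1)] Take any $2m$ subjects and their vectors of monomials in $\bbR^D$. Among these vectors, choose a basis of their span with maximal volume, as for the barycentric spanners of \citet{awerbuch2008}. By Cramer's rule, every other vector is a combination of this basis with coefficients in $[-1,1]$. Remove the basis and repeat, $N$ times in all. At least $m$ subjects remain, and each of the $N$ bases is a stencil for all of them.
\item[(M2)] Cut a cube into $\ell_0^p$ congruent subcubes, and let $\cS$ contain one subject from each. For a large enough $\ell_0=\ell_0(s,p)$, equivalence of norms gives $\sup_{\rm cube}|P|\le2\max_{j\in\cS}|P(X_j)|$ for all $P$ of degree less than $s$. By the Hahn--Banach theorem, $\cS$ is a stencil for every other subject in the cube.
\end{itemize}
Call a cube \textit{full} if each of its $\ell_0^p$ subcubes contains at least $3m$ subjects. Let $h_0$ be the smallest power of $1/2$ with $h_0^p\ge m/n$. All subjects start unmatched. For $h=h_0,2h_0,\dots,1$, partition $\cX$ into dyadic cubes of side $h$ and carry out two steps.
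\begin{enumerate}
\item Repeat the following \textit{round} until every cube has fewer than $2m$ unmatched subjects. In each cube, form as many disjoint \textit{blocks} of $2m$ unmatched subjects as possible. In each block, use (M1) to match $m$ subjects to $N$ disjoint stencils. The other $m$ subjects stay unmatched.
\item Run one more round. In each full cube, use (M2) to build $N$ disjoint stencils from subjects that are already matched, and match all unmatched subjects of the cube to them. This is possible because each subcube contains at least $m$ matched subjects. The subjects involved form one block.
\end{enumerate}
Let $H_{i,T}$ be the side length at which subject $i$ is matched, with $H_{i,T}=\infty$ if this never happens. The procedure uses only the covariates. Within a round, the blocks are disjoint, each block has at most $2m$ newly matched subjects, and no newly matched subject belongs to a stencil.

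\subsection{The Debiased DR-ITR}

For a matched subject $i$ with stencils $\cS_1,\dots,\cS_N$, let $Z_l=\sum_{j\in\cS_l}w_{ij}\Gamma_j$. Given the covariates, $\Gamma_i,Z_1,\dots,Z_N$ are independent estimates of $C(X_i)$. Let
\[
e_r(Z):=\binom Nr^{-1}\sum_{l_1<\dots<l_r}Z_{l_1}\cdots Z_{l_r},\qquad e_0:=1.
\]
Define a linear functional on polynomials of degree at most $N$ by
\[
\Lambda_{i,T}(1):=1,\qquad \Lambda_{i,T}(z^r):=r\,\Gamma_i\,e_{r-1}(Z)-(r-1)\,e_r(Z).
\]
It estimates $P(C(X_i))$ with a bias that is quadratic in the matching error. With $T_n:=\min\{\sqrt{n/D},1/\varepsilon\}$, we estimate the two dual losses $[\pm C(X_i)-\eta]_+^q$ by
\[
\widehat\ell_i^{\,\pm}(\eta):=\sum_{T\le T_n:\ H_{i,T}^s\le1/T}\Lambda_{i,T}\big(z\mapsto Q_{T,\eta}(\pm z)\big).
\]
Let $M$ be a bound on $|C|$ and $I:=[-M(c+1)/(c-1),\,M]$. Define
\begin{align*}
\widehat\Phi(g,\eta)&:=\frac1n\sum_{i=1}^n\big\{g(X_i)\widehat\ell_i^{\,+}(\eta)+[1-g(X_i)]\widehat\ell_i^{\,-}(\eta)\big\},\\
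\widehat\cR(g)&:=\min_{\eta\in I}\big\{c\,[\widehat\Phi(g,\eta)]_+^{1/q}+\eta\big\}.
\end{align*}
The \textit{debiased DR-ITR} $\widehat g_n$ minimizes $\widehat\cR$ over $\cG$ to within $1/n$. For fixed $\eta$, this is a weighted classification problem. No estimate of $C$ or of the covariate density is required.

\section{Theoretical Properties}\label{sec:theory}

In this section, we first revisit the benchmark used in (\ref{eq:mql}), and then give upper and lower bounds for the regret within the class. We use the following assumptions.

\begin{asm}[Boundedness]\label{asm:bdd}
For some $M\ge1$ and $\varepsilon\in[0,1]$, we have $|C|\le M$, and almost surely $\E(\Gamma^4|X)\le M^4$ and $|\E(\Gamma|X)-C(X)|\le\varepsilon$.
\end{asm}

\begin{asm}[Diffuse Property]\label{asm:diff}
$C(X)$ has a Lebesgue density bounded by $\nu$.
\end{asm}

\begin{asm}[Smoothness]\label{asm:smooth}
The partial derivatives of $C$ up to order $\lceil s\rceil-1$ are bounded by $L$. Those of the highest order are H\"older with exponent $s-\lceil s\rceil+1$ and constant $L$.
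\end{asm}

\begin{asm}[Covariate Distribution]\label{asm:design}
Either $\alpha=2$ and $X$ has a density bounded below by $f_0>0$ on $\cX$, or $\alpha=3$ and no further condition is placed on $X$.
\end{asm}

The bound on $C$ and Assumption \ref{asm:diff} are Assumptions 2 and 3 of \citet{mo2021}. The conditions on the scores and Assumption \ref{asm:smooth} replace their assumption that a uniformly consistent $\widehat C_n$ is given. In an observational study, one can use augmented inverse-probability weighted scores fitted on an independent sample. Under unconfoundedness and overlap, $\varepsilon$ is then a bound of the order of the product of the two sup-norm nuisance errors.

Below, $K$ denotes a constant that depends only on $k,c,s,p,\kappa$ and the constants $M,\nu,L,f_0$ of the assumptions in force. It does not depend on $n$, $\varepsilon$ or $\cG$.

Let $\cR^*$ be the minimum of $\cR$ over all measurable $g$, and let $\cA:=\inf_\cG\cR-\cR^*$ be the approximation error. The bound (\ref{eq:mql}) compares with $\cR^*$ and requires $\cA\to0$. In that situation the CTE need not be estimated.

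\begin{prop}[Regret Against the Unrestricted Optimum]\label{prop:bayes}
Suppose Assumptions \ref{asm:bdd} and \ref{asm:diff} hold. Let $g^*=\one[C<0]$ and $\cE(g):=\E\{C(X)[g(X)-g^*(X)]\}$.
\begin{itemize}
\item[(I)] Every $g:\cX\to[0,1]$ satisfies $K^{-1}\cE(g)\le\cR(g)-\cR^*\le K\cE(g)$.
\item[(II)] If $\widetilde g_n$ minimizes $n^{-1}\sum_i\Gamma_ig(X_i)$ over $\cG$ to within $1/n$, then
\[
\E\cR(\widetilde g_n)-\cR^*\le K\big(\cA+Jn^{-1/2}+\varepsilon\big).
\]
\end{itemize}
\end{prop}

\begin{rmk}
Let $\cG=\{\psi(f)/2:\|f\|\le\gamma\}$ in the reproducing kernel Hilbert space of a fixed Gaussian kernel. Suppose $\cA=O(\gamma^{-\beta})$ as $\gamma\to\infty$, which is how we read Assumption 5 of \citet{mo2021}. The sup-norm entropy of the unit ball at radius $u$ is $O(\log^{p+1}(1/u))$ \citep[Lemma 4.5]{vdv2009}, so $J=O(\log^{(p+1)/2}\gamma)$. In a randomized trial, $\gamma=n^{1/(2\beta)}$ gives expected regret $O(n^{-1/2}\log^{(p+1)/2}n)$. The same holds for the ITR given by the sign of $f$, because rounding $g$ at $1/2$ at most doubles $\cE(g)$. In comparison, (\ref{eq:mql}) is at best $n^{-1/3}$ plus the CTE error.
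\end{rmk}

The rule $\widetilde g_n$ is the standard, non-robust ITR. Robustness matters when $\cA$ does not vanish, as for linear rules with a nonlinear CTE boundary. The factor $K$ in front of $\cA$ then makes Proposition \ref{prop:bayes} uninformative. Our main result covers this case.

\begin{thm}[Regret Bound]\label{thm:upper}
Suppose Assumptions \ref{asm:bdd}--\ref{asm:design} hold, and define $\rho_0,\rho$ by (\ref{eq:rho}). Let $\lambda_n=\log n$ if $\rho_0=2s/p\le1/2$, and $\lambda_n=1$ otherwise. Then for $n\ge2$,
\[
\E\cR(\widehat g_n)-\inf_{g\in\cG}\cR(g)\le K\left(\frac J{\sqrt n}+\lambda_nn^{-\rho}+\varepsilon\right).
\]
The same bound holds for $\E\sup_{g\in\cG}|\widehat\cR(g)-\cR(g)|$.
\end{thm}

\begin{rmk}
For a high-probability version, split the sample into $F=\lceil8\log(1/\delta)\rceil$ folds and minimize the pointwise median of the $F$ functions $\widehat\cR$. By the inequalities of Markov and Hoeffding, with probability at least $1-\delta$ more than half of the folds have uniform error at most four times its expectation. The regret bound then holds with $\lfloor n/F\rfloor$ in place of $n$.
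\end{rmk}

\begin{thm}[Minimax Lower Bound]\label{thm:lower}
Fix $k\in(1,\infty]$, $c>1$, $s>0$, $p\ge1$ and $\alpha\in\{2,3\}$. There exist constants $M,\nu,L,f_0$ and a class $\cD$ of two linear ITRs such that, for all large $n$,
\[
\inf_{\widehat d}\sup_{\bbP}\Big\{\E\cR(\widehat d)-\min_{d\in\cD}\cR(d)\Big\}\ge\frac{n^{-\rho}}K\times
\begin{cases}
1,&\rho=1/2;\\
(\log n)^{-2(q+p)},&\rho=\rho_0<1/2;\\
e^{-K\sqrt{\log n}},&\text{otherwise}.
\end{cases}
\]
The infimum is over all $\cD$-valued estimators. The supremum is over the randomized trials with $\pi\equiv1/2$ that satisfy Assumptions \ref{asm:bdd}--\ref{asm:design} with $\varepsilon=0$.
\end{thm}

Solving $\rho=1/2$ for $s$ gives the following threshold.

\begin{coro}[Root-$n$ Regret]
Consider randomized trials, and let $s^*:=p/\min\{4,\,2q+2-\alpha\}$. If $s<s^*$, regret $O(n^{-1/2})$ is not uniformly attainable in the setting of Theorem \ref{thm:lower}. If $s\ge s^*$, the debiased DR-ITR attains it for every class with $J<\infty$. The one exception is $s=p/4$, $q=1+\alpha/2$, where our bound is $O(n^{-1/2}\log n)$.
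\end{coro}

The exponents can be read off from the levels. The polynomial at level $T$ has height $T^{-q}$ and, by the diffuse property, affects a fraction $1/T$ of the subjects. Estimating it takes about $T^2$ neighbors, which lie within distance $h\approx(T^2/n)^{1/p}$ when $\alpha=2$. The resulting bias is $T^{-q-1}\min\{1,(Th^s)^2\}$. It equals $n^{-2s/p}$ at $T=1$ and $n^{-\rho_0}$ when $Th^s=1$. Without a lower bound on the covariate density, the $n/T$ affected subjects can be spread over all of $\cX$. Then $h\approx(T^3/n)^{1/p}$, which explains $\alpha=3$.

The role of the power order $k$ also deserves comment. \citet{mo2021} noted that the constants in (\ref{eq:mql}) favor a large $k$. The exponent favors a small $k$, because the dual loss is then smoother. For example, let $p=10$, $s=3$ and $\alpha=2$. The CTE term in (\ref{eq:mql}) has exponent $3/16$. The optimal exponent is $3/8$ for $k=\infty$ and $1/2$ for $k=2$, although the second uncertainty set is the larger one.

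\section{Discussion}\label{sec:discuss}

In this paper, we identify the optimal regret exponent for DR-ITRs with a smooth and diffuse CTE. The debiased DR-ITR attains it without knowing which of the two covariate regimes holds.

Some gaps remain. Below the root-$n$ threshold, the upper and lower bounds differ by factors $n^{o(1)}$. The lower bound concerns the worst case over classes, and a particular class may be easier. Our procedure takes $s$, $M$ and $\varepsilon$ as inputs, and adaptation to an unknown $s$ is a natural extension. Finally, we have not optimized the constants or studied the procedure numerically.

\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\section*{Supplementary Material}

We write $\E_n$ for the empirical average. We use the following standard bound \citep[Theorem 2.14.1]{vdv1996}. If a class has envelope $F$ and uniform entropy integral at most $KJ$, then
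\begin{equation}\label{eq:ep}
\E\sup_f|\E_nf-\E f|\le KJ\|F\|_2\,n^{-1/2}.
\end{equation}

\section{Stability of the Dual and Proof of Proposition \ref{prop:bayes}}

Given $X$, let $Z=C(X)$ with probability $g(X)$ and $Z=-C(X)$ otherwise. Then $\Phi(g,\eta)=\E(Z-\eta)_+^q$, and the density of $Z$ is at most $2\nu$. The next lemma therefore applies to every $g$.

\begin{lem}\label{lem:stab}
Let $|Z|\le M$ have a density bounded by $2\nu$. Put $\Phi(\eta)=\E(Z-\eta)_+^q$, $R=\inf_\eta\{c\Phi(\eta)^{1/q}+\eta\}$ and $t_0=(2c)^{-q}/(4\nu)$. The infimum is attained in $I$, and
\begin{equation}\label{eq:gap}
R\le\eta+2c\Phi(\eta)^{1/q}-t_0/2\quad\text{for all }\eta.
\end{equation}
Moreover, every function $\widetilde\Phi:I\to\bbR$ satisfies
\[
\Big|\inf_{\eta\in I}\{c[\widetilde\Phi(\eta)]_+^{1/q}+\eta\}-R\Big|\le c(4c/t_0)^{q-1}\sup_I|\widetilde\Phi-\Phi|.
\]
\end{lem}

\begin{proof}
The objective is continuous, equals $M$ at $\eta=M$, and is at least $\max\{\eta,\,c(-M-\eta)+\eta\}$, which exceeds $M$ outside $I$. So the infimum is attained in $I$.

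Since $(y+t_0)_+\le2y_++t_0\one[|y|\le t_0]$, we have
\[
\Phi(\eta-t_0)^{1/q}\le2\Phi(\eta)^{1/q}+t_0(4\nu t_0)^{1/q}=2\Phi(\eta)^{1/q}+t_0/(2c).
\]
Evaluating the objective at $\eta-t_0$ gives (\ref{eq:gap}).

If $\Phi(\eta)^{1/q}\le t_0/(4c)$, then (\ref{eq:gap}) gives $R\le\eta$, so the perturbed objective at $\eta$ is at least $R$. At every other $\eta\in I$, the two objectives differ by at most the stated amount, because $|a_+^{1/q}-b^{1/q}|\le|a-b|/b^{1-1/q}$ for $b>0$. A minimizer $\eta^*$ of the true objective is of the second kind, since (\ref{eq:gap}) forces $\Phi(\eta^*)^{1/q}\ge t_0/(2c)$. This proves both directions.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bayes}]
We have $\cE(g)=\E(|C||g-g^*|)\le M$ and
\begin{equation}\label{eq:diff}
\Phi(g,\eta)-\Phi(g^*,\eta)=\E\big[|g-g^*|\{(|C|-\eta)_+^q-(-|C|-\eta)_+^q\}\big].
\end{equation}
This lies in $[0,K\cE(g)]$ for $\eta\in I$. Hence $\cR^*=\cR(g^*)$, and Lemma \ref{lem:stab} gives the upper bound in (I).

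For the lower bound, $\Phi(g^*,0)=0$ and (\ref{eq:gap}) give $\cR^*\le-t_0/2$. Let $\eta\in I$ be optimal for $g$. If $\eta\ge-t_0/4$, then $\cR(g)-\cR^*\ge\eta-\cR^*\ge t_0/4\ge\cE(g)/K$. Otherwise put $t=-\eta>t_0/4$. The braces in (\ref{eq:diff}) are at least $(t+|C|)^q-t^q\ge qt^{q-1}|C|$. As $\Phi$ is bounded on $I$,
\[
\cR(g)-\cR^*\ge c\{\Phi(g,\eta)^{1/q}-\Phi(g^*,\eta)^{1/q}\}\ge\cE(g)/K.
\]

For (II), (\ref{eq:ep}) gives $\E\sup_\cG|\E_n(\Gamma g)-\E(Cg)|\le KJn^{-1/2}+\varepsilon$. Thus $\E\cE(\widetilde g_n)\le\inf_\cG\cE+K(Jn^{-1/2}+\varepsilon)$. Now apply both inequalities in (I).
\end{proof}

\section{Auxiliary Lemmas}

Let $\omega(u)=1/(1+u^2)$ and $C_i=C(X_i)$. We write $\E_X$ for the expectation given $X_1,\dots,X_n$. In this section and the next, $\|\cdot\|_4$ is taken under $\E_X$.

\begin{lem}[Localized Polynomials]\label{lem:poly}
For $|z|\le M$ and $\eta\in I$, we have $\sum_TQ_{T,\eta}(z)=(z-\eta)_+^q$. For all $r\ge0$ and $j\in\{0,1\}$,
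\[
|\partial_\eta^j\partial_z^rQ_{T,\eta}(z)|\le KT^{j-q}(4T)^r\omega\big(T(z-\eta)\big).
\]
\end{lem}

\begin{proof}
Suppose $\chi$ has a smooth Fourier transform supported in $[-1,1]$. Integrating by parts $2l$ times in the inversion formula gives, for each fixed $l$,
\begin{equation}\label{eq:band}
|\chi^{(r)}(u)|\le K_{\chi,l}(1+r)^{2l}\omega(u)^l\le K'_{\chi,l}\,2^r\omega(u)^l.
\end{equation}
This applies to $\kappa$. It also applies to $\chi:=\phi_1-\phi_{1/2}$. Indeed, the Fourier transform of the tempered distribution $z_+^q$ is smooth away from $0$, and it is multiplied by $\widehat\kappa(t)-\widehat\kappa(2t)$, which vanishes near $0$. By homogeneity,
\[
\phi_T(z)=T^{-q}\phi_1(Tz),\qquad \phi_T(z)-\phi_{T/2}(z)=T^{-q}\chi(Tz).
\]
So $(\phi_T-\phi_{T/2})(z-\eta)$ satisfies the claimed bound.

It remains to bound the Taylor remainders. By (\ref{eq:band}) for $\kappa$, we have $|\phi_1^{(l)}(u)|\le K2^l(1+|u|)^q$ for all $l$. Hence $\phi_T$ equals its Taylor series, and $|\phi_T^{(l)}(-\eta)|\le K(2T)^l$ on $I$. Using $1\le2^{l-T^2}$ for $l>T^2$,
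\[
|\partial_\eta^j\partial_z^r\{\phi_T(z-\eta)-P_{T,\eta}(z)\}|\le K\sum_{l>T^2,\ l\ge r}\frac{(2T)^{l+j}M^{l-r}}{(l-r)!}\le KT^j(4T)^r2^{-T^2}e^{4TM}.
\]
Now $2^{-T^2}e^{4TM}\le KT^{-q-2}$ and $T^{-2}\le K\omega(T(z-\eta))$. Applying this at $T$ and $T/2$ proves the bound for $T\ge2$. For $T=1$, the polynomial is linear, with coefficients smooth in $\eta$. Finally, the partial sums are $P_{T,\eta}(z)$, the remainder tends to $0$, and $\phi_T(z)\to z_+^q$.
\end{proof}

\begin{lem}[Matching]\label{lem:match}
Fix a level $T\le T_n$.
\begin{itemize}
\item[(I)] If $\cI$ denotes the set of subjects matched in a round, then $\sum_{\rm rounds}|\cI|^{1/4}\le Kn^{1/4}$.
\item[(II)] There is a constant $K_*$ such that, for $h\le1$ with $nh^p\ge K_*T^2$,
\[
n^{-1}\E\#\{i:H_{i,T}>h\}\le KT^{\alpha-1}/(nh^p).
\]
\end{itemize}
\end{lem}

\begin{proof}
(I) Let $n_h$ be the number of unmatched subjects when side length $h$ is reached. For $h>h_0$, we have $n_h\le2m(h/2)^{-p}$. So $n_h\le2^{p+1}(h_0/h)^pn$ for every $h$. A cube with $u\ge2m$ unmatched subjects matches $m\lfloor u/(2m)\rfloor\ge u/4$ of them in one round. Thus round $t=0,1,\dots$ of Step 1 matches at most $(3/4)^tn_h$ subjects, and Step 2 matches at most $n_h$. The fourth roots sum geometrically in $t$ and $h$.

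(II) Round $h$ down to a power $h'$ of $1/2$. For large $K_*$, we have $h'\ge h_0$. After side length $h'$, a full cube has no unmatched subject, and any other cube has fewer than $2m$. There are $(h')^{-p}$ cubes, which proves the claim for $\alpha=3$. For $\alpha=2$ and large $K_*$, the number of subjects in each subcube is binomial with mean at least $6m$. By the Chernoff bound, a cube fails to be full with probability at most $\ell_0^pe^{-3m/4}\le K/T$.
\end{proof}

\begin{lem}[One Subject]\label{lem:local}
Let $T\le T_n$ and $H:=H_{i,T}\le T^{-1/s}$. Let $P$ have degree at most $T^2$ and satisfy $|P^{(r)}(C_i)|\le\Omega(4T)^r$ for all $r\ge0$. Then
\[
|\E_X\Lambda_{i,T}(P)-P(C_i)|\le K\Omega(T\varepsilon+T^2H^{2s}).
\]
Moreover,
\[
\Lambda_{i,T}(P)-\E_X\Lambda_{i,T}(P)=(\Gamma_i-\E_X\Gamma_i)U_i+W_i,
\]
where $U_i,W_i$ depend only on the covariates and the scores in the stencils of $i$, and
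\[
\E_XW_i=0,\qquad\|U_i\|_4\le K\Omega T,\qquad\|W_i\|_4\le K\Omega.
\]
\end{lem}

\begin{proof}
Let $\cB$ be the linear map $z^r\mapsto e_r(Z)$. Then $\Lambda_{i,T}(P)=\cB\{P+(\Gamma_i-z)P'\}$. Expanding the products shows that $\cB\{(z-u)^r\}=e_r(Z_1-u,\dots,Z_N-u)$ for every $u$. Write $\bar e_r$ for this quantity at $u=C_i$, and let $a_r=P^{(r)}(C_i)/r!$. Then
\[
\Lambda_{i,T}(P)=P(C_i)+(\Gamma_i-C_i)U_i-V_i,\qquad U_i:=\sum_{r=1}^Nra_r\bar e_{r-1},\qquad V_i:=\sum_{r=2}^N(r-1)a_r\bar e_r.
\]

Each stencil reproduces the Taylor polynomial of $C$ at $X_i$ and lies in the same cube of side $H$ as $X_i$. Hence $|\E_XZ_l-C_i|\le b:=K(H^s+\varepsilon)$, and $Tb\le K$. By independence, $|\E_X\bar e_r|\le b^r$. Summing the series gives $|\E_XU_i|\le K\Omega T$ and $|\E_XV_i|\le K\Omega(Tb)^2$. The bias bound follows, because $\Gamma_i$ is conditionally independent of $U_i$ and $T\varepsilon\le1$.

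For the moments, we use the induction from Bonami's lemma. Let $\xi$ be centered and independent of $(F,G)$, and put $u=\|F\|_4$ and $w=\|\xi G\|_4$. Then
\[
\|F+\xi G\|_4^4\le u^4+6u^2w^2+4uw^3+w^4\le(u^2+4w^2)^2.
\]
By induction, independent centered variables with $\|\xi_l\|_4^2\le v$ satisfy
\[
\Big\|\sum_Bc_B\prod_{l\in B}\xi_l\Big\|_4^2\le\sum_Bc_B^2(4v)^{|B|}.
\]
Take $\xi_l=Z_l-\E_XZ_l$, so that $v\le(4DM)^2$. In $\bar e_r$, the coefficient of a set of size $t$ has absolute value at most $b^{r-t}\binom rt/\binom Nt$. Since $\binom rt/\binom Nt\le(r/N)^t$, we obtain for $1\le r\le N$ that
\[
\|\bar e_r\|_4^2\le\sum_{t=0}^r\binom rtb^{2(r-t)}(4vr/N)^t=(b^2+4vr/N)^r\le(Kr/T^2)^r.
\]
The series $\sum_rK^rr^{r/2}/r!$ converges for every $K$. Hence $\|U_i\|_4\le K\Omega T$ and $\|V_i\|_4\le K\Omega$. Take $W_i$ to be $(\E_X\Gamma_i-C_i)U_i-V_i$ minus its conditional mean.
\end{proof}

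\begin{lem}[Maximal Inequality]\label{lem:max}
Let the points $x_i$ be fixed and their indices be partitioned into groups $B$. If the vectors $(\xi_i)_{i\in B}$ are centered and independent across groups, then
\[
\Big\|\sup_{g\in\cG}\Big|\sum_ig(x_i)\xi_i\Big|\Big\|_4\le KJ\Big(\sum_B|B|\sum_{i\in B}\|\xi_i\|_4^2\Big)^{1/2}.
\]
\end{lem}

\begin{proof}
Symmetrize with one random sign per group, and condition on the $\xi_i$. Let $\Sigma^2=\sum_B|B|\sum_{i\in B}\xi_i^2$, and let $\mu$ put mass $|B|\xi_i^2/\Sigma^2$ at $x_i$ for $i\in B$. By the Cauchy--Schwarz inequality, the symmetrized process is sub-Gaussian for the metric $\Sigma\|g-g'\|_{L^2(\mu)}$, and its value at any fixed $g$ is $\Sigma$-sub-Gaussian. Dudley's entropy bound shows that its supremum has conditional $L^4$-norm at most $KJ\Sigma$. Finally, bound $\|\Sigma\|_4^2=\|\Sigma^2\|_2$ by the triangle inequality.
\end{proof}

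\section{Proof of Theorem \ref{thm:upper}}

The regret is at most $2\sup_\cG|\widehat\cR-\cR|+1/n$. By Lemma \ref{lem:stab}, it suffices to bound $\E\sup_{g\in\cG,\eta\in I}|\widehat\Phi-\Phi|$. We treat the part involving $\widehat\ell^{\,+}$. The other part follows on replacing $(C,\Gamma,g)$ by $(-C,-\Gamma,1-g)$.

The functions $(C-\eta)_+^q$ are bounded and Lipschitz in $\eta\in I$. So (\ref{eq:ep}) allows us to replace $\E[g(C-\eta)_+^q]$ by its empirical average, at a cost $KJn^{-1/2}$. This average equals $\sum_Tn^{-1}\sum_ig(X_i)Q_{T,\eta}(C_i)$, and we compare with it level by level.

Write $\omega_i(\eta)=\omega(T(C_i-\eta))$. Let $\Theta_n$ be one plus $\sqrt n$ times the Kolmogorov distance between the empirical and true distributions of $C(X)$. Then $\E\Theta_n\le K$. Since $\omega$ is integrable and has total variation $2$, Assumption \ref{asm:diff} gives
\begin{equation}\label{eq:window}
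\sup_\eta\frac1n\sum_{i=1}^n\omega_i(\eta)\le K\Theta_n\big(T^{-1}+n^{-1/2}\big).
\end{equation}
For $T\le T_n$, the right side is at most $K\Theta_n/T$. By Lemma \ref{lem:poly}, the omitted levels $T>T_n$ contribute at most $K\sum_{T>T_n}T^{-q}\le K(n^{-1/2}+\varepsilon)$.

\medskip\noindent\textit{Step 1: the stochastic term.}
Fix $T\le T_n$ and a round at a side length $h\le T^{-1/s}$. Let $\cI$ be the set of subjects matched in this round, and put
\[
\Xi(g,\eta)=\sum_{i\in\cI}g(X_i)\{\Lambda_{i,T}(Q_{T,\eta})-\E_X\Lambda_{i,T}(Q_{T,\eta})\}.
\]
For $j\in\{0,1\}$, apply Lemma \ref{lem:local} to $T^{-j}\partial_\eta^jQ_{T,\eta}$ with $\Omega=KT^{-q}\omega_i(\eta)$. For the terms $(\Gamma_i-\E_X\Gamma_i)U_i$, condition on the scores in all stencils of the round, and use Lemma \ref{lem:max} with groups of size one. Removing the conditioning gives an $L^4$-norm of at most $KJ(\sum_i\|U_i\|_4^2)^{1/2}$. For the terms $W_i$, use Lemma \ref{lem:max} with one group per block, each of size at most $2DT^2$. Since $\omega_i^2\le\omega_i$, the two bounds give
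\[
\E_X\sup_g|T^{-j}\partial_\eta^j\Xi(g,\eta)|^4\le KJ^4T^{4-4q}\Big(\sum_{i\in\cI}\omega_i(\eta)\Big)^2.
\]
Every continuously differentiable $u$ on $I$ satisfies $\sup|u|^4\le8T\int_I(|u|^4+|u'/T|^4)$, as one sees by averaging over a subinterval of length $1/T$. Apply this to $\Xi(g,\cdot)$. Bound one factor $\sum_\cI\omega_i$ by (\ref{eq:window}), and the other by $T\int\sum_\cI\omega_i\,d\eta\le K|\cI|$. We obtain
\[
\E_X\sup_{g,\eta}|\Xi(g,\eta)|\le KJT^{3/4-q}(n\Theta_n|\cI|)^{1/4}.
\]
Sum over the rounds using Lemma \ref{lem:match}(I), divide by $n$, and take expectations. Level $T$ contributes at most $KJT^{3/4-q}n^{-1/2}$. Since $q\ge1$, the sum over the levels is at most $KJn^{-1/2}$.

\medskip\noindent\textit{Step 2: the bias.}
The conditional mean of the level-$T$ term of $\widehat\ell_i^{\,+}(\eta)$ differs from $Q_{T,\eta}(C_i)$ by at most
\[
KT^{-q}\omega_i(\eta)\big[T\varepsilon+\min\{1,T^2H_{i,T}^{2s}\}\big].
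\]
This follows from Lemma \ref{lem:local} if the term is included, and from Lemma \ref{lem:poly} if it is dropped. By (\ref{eq:window}), the terms with $\varepsilon$ contribute at most $K\varepsilon\sum_TT^{-q}\le K\varepsilon$.

For the other terms, every $h\in(0,1]$ satisfies
\[
\E\sup_\eta\frac1n\sum_i\omega_i(\eta)\one[H_{i,T}>h]\le\frac KT\min\Big\{1,\frac{T^\alpha}{nh^p}\Big\}.
\]
Indeed, (\ref{eq:window}) gives the bound $K/T$, which suffices when $nh^p<K_*T^2$. Otherwise, Lemma \ref{lem:match}(II) and $\omega_i\le1$ give the second bound.

Now write $\min\{1,T^2H^{2s}\}=\int_0^1\one[H>(\sqrt u/T)^{1/s}]\,du$, and put $\tau_T=T^{\alpha+p/s}/n$. Level $T$ contributes at most
\[
KT^{-q-1}\int_0^1\min\{1,\tau_Tu^{-p/(2s)}\}\,du\le KT^{-q-1}\min\{1,\tau_T^a\},
\]
with $a$ chosen as follows. If $2s/p\le1/2$, take $a=2s/p$ and split the integral at $u=\tau_T^a$. Otherwise, fix $a\ne\rho_0$ with $1/2<a<\min\{1,2s/p\}$, and use $\min\{1,x\}\le x^a$.

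Since $T^{-q-1}=(n\tau_T)^{-\rho_0}$, the total is at most
\[
Kn^{-\rho_0}\sum_T\tau_T^{-\rho_0}\min\{1,\tau_T^a\}.
\]
The $\tau_T$ form an increasing geometric sequence that starts at $1/n$. The total is therefore at most $Kn^{-\min\{a,\rho_0\}}$ if $a\ne\rho_0$, and at most $Kn^{-\rho_0}\log n$ if $a=\rho_0$. In all cases it is at most $K\lambda_nn^{-\rho}$. \qed

\section{Proof of Theorem \ref{thm:lower}}

Take $M=12$. All CTE functions below satisfy $|C|\le6$. Let $\xi\in\{\pm1\}$ have $\E(\xi|X)=C(X)/M$, let $Y(\pm1)=\pm M\xi/2$, and let $A$ be an independent uniform sign. Then $\Gamma=M\xi$, Assumption \ref{asm:bdd} holds with $\varepsilon=0$, and the pairs $(X_i,\xi_i)$ are sufficient.

\subsection{The Case $\rho=1/2$}

Let $X$ be uniform, let $C(x)=x_1-1/2\pm n^{-1/2}$, and let $\cD$ consist of the two constant rules. Adding a constant to the loss adds the same constant to the DR-risk. By symmetry, the two risks differ by $2n^{-1/2}$, and the better rule depends on the sign. The Kullback--Leibler divergence between the two sample distributions is at most $16/(3M^2)$. Le Cam's two-point bound gives the claim.

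\subsection{A Common Construction for $\rho<1/2$}\label{sec:common}

If $\rho<1/2$, then $s<p$. After an affine change of $x_1$, which affects only the constants, we work on $[-3,3]\times[0,1]^{p-1}$. Let $\cD=\{d_+,d_-\}$, where $d_\pm(x)=1$ if and only if $\pm x_1>1$.

\medskip\noindent\textit{The baseline CTE.}
Let $s'=\max\{s,1\}$, and let $S$ be the distribution function of the Beta$(s',s')$ law. A \textit{step} is a shifted and rescaled copy of $S$ or $1-S$ on $[0,1]$. The cases below specify $h\to0$ and a multiple $r_n\le1/2$ of $2h$. Put $\sigma=h^s$.

Define a continuous function $G$ on $[0,1]$ with $G(0)=0$ as follows. On $[0,r_n]$, it alternates up and down steps of length $h$ and height $\sigma$. On $[r_n,1]$, it makes one up step of height $1/p$. Let $G_1(t)$ equal $4S(t)$ on $[0,1]$, $4-2S(t-1)$ on $[1,2]$, and $2+G(t-2)$ on $[2,3]$. Define
\[
C_0(x):=G_1(|x_1|)+\sum_{l=2}^pG(x_l)\in[0,5].
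\]
Each step has a bounded $s$-H\"older norm, its derivatives of orders $1,\dots,\lceil s\rceil-1$ vanish at its ends, and the small steps are periodic. Hence the $s$-H\"older norm of $C_0$ is bounded uniformly in $n$.

Let $p'=p/(p-1)$. The image of Lebesgue measure under $S$ has a density in $L^{p'}$. For $p\ge2$, this holds because $\int_0^1S'(t)^{-1/(p-1)}dt<\infty$ when $s'<p$. For $p=1$, it holds because $S(t)=t$. A step of length $u$ and height $v$ therefore gives a density of $L^{p'}$-norm at most $Kuv^{-1/p}$. Under the uniform distribution $\bbU$, the $p$ summands of $C_0$ are independent, and each has a density of $L^{p'}$-norm at most $K(1+r_n\sigma^{-1/p})$. By Young's convolution inequality,
\begin{equation}\label{eq:young}
\text{the density of $C_0$ under $\bbU$ is at most }K(1+r_n^p/\sigma).
\end{equation}

\medskip\noindent\textit{The baseline covariate distribution.}
Each case specifies a threshold $\eta_0\in[2,5/2]$. Choose two small closed boxes in $\{0<x_1<1\}$ that do not depend on $n$. On the first, $C_0<2$. On the second, $C_0\ge7/2$ and $C_0$ varies by at most $(c-1)/2$. Let $\bbU_0$ and $\bbU_1$ be uniform on the respective box together with its mirror image under $x_1\mapsto-x_1$. On these boxes $\partial_1C_0$ is bounded away from $0$, so $C_0$ has a bounded density under both. The baseline distribution of $X$ is
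\[
\delta_n\bbU+(1-\delta_n)\{(1-w)\bbU_0+w\bbU_1\},\qquad0<\delta_n\le\delta,
\]
where $\delta$ is a small constant and $w\in[0,1]$ is chosen below.

\medskip\noindent\textit{The priors.}
Each case specifies disjoint cubes in $\{x_1>1\}$. These cubes and their mirror images are the \textit{cells}, and all have the same probability $\mu$. Each cell is perturbed by its own parameter $\theta\in[-1/2,1/2]$ without changing $\mu$, and mirror cells are perturbed in mirror fashion. The perturbed $C$ stays nonnegative.

For a continuous $\Psi$ on $[-1/2,1/2]$, let $E_m(\Psi)$ be its uniform distance to the polynomials of degree at most $m$. There are probability measures $\Pi_0,\Pi_1$ on this interval with equal moments up to order $m$ and $\int\Psi\,d(\Pi_0-\Pi_1)=2E_m(\Psi)$. This is the Hahn--Banach duality used by \citet{lepski1999} and \citet{cai2011}. We also use Chebyshev's extremal inequality: a polynomial of degree at most $m$ that is bounded by $1$ on $[-1,1]$ is bounded by $\cosh(m\operatorname{arccosh}|x|)$ for $|x|>1$.

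Under the first prior, the parameters are independent, with law $\Pi_0$ in the cells with $x_1<0$ and law $\Pi_1$ in the others. The second prior is its mirror image. Let $\bar\Phi$ be the mean of $\Phi$ under the first prior, and let $\bar\cR$ be the risk computed from $\bar\Phi$. Since $(-C-\eta_0)_+=0$, symmetry gives
\begin{equation}\label{eq:Delta}
\Delta:=\bar\Phi(d_+,\eta_0)-\bar\Phi(d_-,\eta_0)=\sum_{\text{cells with }x_1<0}\int\E_\theta\big\{\one[X\in\text{cell}](C-\eta_0)_+^q\big\}\,d(\Pi_0-\Pi_1)(\theta).
\end{equation}

\medskip\noindent\textit{Choice of $w$.}
Let $V=-C(X)d_+(X)-\eta_0$ under the prior-averaged distribution. The convex function $\eta\mapsto c\bar\Phi(d_+,\eta)^{1/q}+\eta$ has derivative $1-c\varrho(w)$ at $\eta_0$, where
\[
\varrho(w)=\E\{V^{q-1}\one[V>0]\}\big/(\E V_+^q)^{1-1/q}.
\]
The component $\bbU$ keeps the denominator positive, so $\varrho$ is continuous. By H\"older's inequality, $\varrho(0)\le\bbP(V>0)^{1/q}\le\delta^{1/q}$. Under $\bbU_1$ alone, $V\ge1$ and the ratio is at least $\min V/\max V\ge2/(c+1)$. Thus $\varrho(1)\ge2/(c+1)-K\delta$. For small $\delta$ we have $\varrho(0)<1/c<\varrho(1)$, and we choose $w$ with $\varrho(w)=1/c$.

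Now $\eta_0$ is optimal for $d_+$. If $\Delta>0$, it follows that
\[
\bar\cR(d_+)-\bar\cR(d_-)\ge c\{\bar\Phi(d_+,\eta_0)^{1/q}-\bar\Phi(d_-,\eta_0)^{1/q}\}\ge\Delta/K.
\]

\medskip\noindent\textit{Reduction to testing.}
In each case, we verify four facts.
\begin{itemize}
\item[(a)] Assumptions \ref{asm:diff}--\ref{asm:design} hold for all parameter values, with constants free of $n$.
\item[(b)] $\Delta$ is at least the claimed lower bound.
\item[(c)] Changing one parameter changes $\Phi(d_\pm,\eta)$ by at most $K\sqrt{\mu/n}$ for all $\eta\in I$.
\item[(d)] The total variation distance between the two prior mixtures of the sample tends to $0$.
\end{itemize}
These facts prove the theorem. There are at most $1/\mu$ cells, and $\Phi$ is Lipschitz in $\eta$. By (c), Hoeffding's inequality and a grid of mesh $1/n$, we have $\sup_I|\Phi(d_\pm,\cdot)-\bar\Phi(d_\pm,\cdot)|\le K\sqrt{\log n/n}$ with prior probability tending to $1$. This is $o(\Delta)$ by (b), as $\rho<1/2$. By Lemma \ref{lem:stab}, $d_+$ has regret at least $\Delta/K$ with probability tending to $1$ under the first prior. By symmetry, the same holds for $d_-$ under the second. By (d), under one of the two priors any estimator selects the bad rule with probability at least $1/2-o(1)$.

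\subsection{The Case $\rho=\rho_0<1/2$}

Let $h=n^{-1/(\alpha s+p)}$, $\eta_0=2+p\sigma$ and $m=\lceil\log n\rceil$. If $\alpha=2$, let $\delta_n=\delta$, and let $r_n$ be the largest multiple of $2h$ not exceeding $\sigma^{1/p}/2$. Here $h=o(\sigma^{1/p})$ because $s<p$. If $\alpha=3$, let $\delta_n=\delta\sigma$, and let $r_n$ be the largest multiple of $2h$ not exceeding $1/2$. The cubes have side $2h$ and tile $[2,2+r_n]\times[0,r_n]^{p-1}$. For both values of $\alpha$, the total probability of the cells is of order $\sigma$, and $n\mu\sigma^2\asymp1$.

In local coordinates $y\in[0,2]^p$ on a cell, $C_0=2+\sigma F(y)$ with $F(y)=\sum_lS(1-|y_l-1|)$. The function $F$ has its maximum $p$ at the center and is at most $p-1$ on the boundary. Fix a smooth $\zeta$ that vanishes on $(-\infty,p-1/2]$, with $0\le\zeta'\le1$ and $\zeta(p)>0$. On the cell, set
\[
C=2+\sigma\{F+\theta\zeta(F)\}.
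\]
The covariate distribution is not perturbed.

(a) The perturbations are disjointly supported copies of a fixed $s$-H\"older function, with width of order $h$ and height at most of order $h^s$. So Assumption \ref{asm:smooth} holds. By (\ref{eq:young}) and $\delta_nr_n^p\le\sigma$, the density of $C_0(X)$ is bounded. The argument for (\ref{eq:young}) also shows that $F$ has a bounded density, and $t\mapsto t+\theta\zeta(t)$ has slope at least $1/2$. Thus $C(X)$ has conditional density at most $K/\sigma$ on each cell. The cells have total probability $O(\sigma)$, so Assumption \ref{asm:diff} holds. Assumption \ref{asm:design} holds by the choice of $\delta_n$.

(b) The integrand in (\ref{eq:Delta}) is $\mu\sigma^q\Psi(\theta)$, where
\[
\Psi(\theta)=2^{-p}\int\{F+\theta\zeta(F)-p\}_+^q\,dy.
\]
Choose $\Pi_0,\Pi_1$ for this $\Psi$. We have $\Psi=0$ on $[-1/2,0]$. Since $F$ is Lipschitz, $\Psi(\theta)\ge\theta^{q+p}/K$ for $\theta>0$. The best approximating polynomial is bounded by $E_m(\Psi)$ on $[-1/2,0]$. As $1+2/m^2\le\cosh(2/m)$, it is bounded by $E_m(\Psi)\cosh2$ at $\theta=1/(2m^2)$. Therefore $5E_m(\Psi)\ge\Psi(1/(2m^2))$, and
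\[
\Delta\ge\sigma^{q+1}m^{-2(q+p)}/K\ge n^{-\rho_0}(\log n)^{-2(q+p)}/K.
\]

(c) One parameter changes $\Phi$ by at most $K\mu\sigma\le K\sqrt{\mu/n}$.

(d) Condition on the covariates, whose law is the same under both priors. The cells are then independent. In a cell with $n'$ subjects, the likelihood ratio against $\theta=0$ is $\prod_i(1+\theta t_i)$, where $t_i=\xi_i\sigma\zeta(F)/(M+\xi_iC_0)$ is evaluated at $X_i$. Under $\theta=0$, the $t_i$ are independent, centered and bounded by $K\sigma$.

Expand the product. The terms of degree at most $m$ cancel between $\Pi_0$ and $\Pi_1$, and the other terms are orthogonal. So the squared $L^2$ distance between the two mixed likelihood ratios is at most $\sum_{l>m}\binom{n'}l(K\sigma)^{2l}$. Since $\E\binom{n'}l\le(n\mu)^l/l!$, its expectation is at most $\sum_{l>m}K^l/l!$. There are at most $n$ cells for large $n$. Hence the total variation distance is at most $n(\sum_{l>m}K^l/l!)^{1/2}$, which tends to $0$.

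\subsection{The Case $\rho=2s/p<\min\{1/2,\rho_0\}$}

Here $q>1$, because $\rho_0<2s/p$ when $q=1$. Let $r_n=0$, $\delta_n=\delta$, $\eta_0=2$ and $m=\lceil\sqrt{\log n}\rceil$. Let $h$ be the largest number such that $1/(2h)$ is an integer and $nh^p\le e^{-m}$. The cubes have side $h$ and tile $[5/4,7/4]\times[0,1/2]^{p-1}$. On this region, $C_0$ is Lipschitz, and both $C_0-2$ and $|\partial_1C_0|$ are bounded away from $0$. Also $n\mu\le e^{-m}$.

Use local coordinates $y\in[0,1]^p$ on a cell. Multiply the covariate density by $1+\theta$ on $\{y_1<1/2\}$ and by $1-\theta$ on the other half. Set
\[
C=C_0+\frac{\sigma b(y)}{1+\theta},
\]
where $b\ge0$ is a fixed nonzero function supported in the interior of the first half. For $s\ge1$, take $b$ smooth with $\|\partial_1b\|_\infty$ small. For $s<1$, take $b(y)=(1/8-\|y-y^\circ\|_1)_+$ with $y^\circ=(1/4,1/2,\dots,1/2)$.

(a) Assumption \ref{asm:smooth} holds as before, and the covariate density is bounded above and below. Off the supports of the bumps, $C=C_0$, whose density is bounded by (\ref{eq:young}). If $s\ge1$, then $C$ is monotone in $x_1$ on the tiled region, with slope bounded away from $0$. This gives Assumption \ref{asm:diff}. If $s<1$ and $n$ is large, then $|\partial_1C|\ge\sigma/(2h)$ on the support of each bump, with two monotone pieces on each line in the direction $x_1$. So each bump contributes at most $Kh^p/\sigma$ to the density. A value $z$ can be taken only in cells on which $|C_0-z|\le K\sigma$, and there are at most $K\sigma/h^p$ such cells. Assumption \ref{asm:diff} follows again.

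(b) By Taylor's theorem, the integrand in (\ref{eq:Delta}) equals an affine function of $\theta$ plus
\[
\frac{\mu\sigma^2}{1+\theta}\cdot\frac{q(q-1)}2\int(C_0-2)^{q-2}b^2\,dy+O(\mu\sigma^3).
\]
The last integral is bounded below uniformly over the cells. Choose $\Pi_0,\Pi_1$ for $\Psi(\theta)=1/(1+\theta)$. If $P$ is the best approximating polynomial, then $1-(1+\theta)P(\theta)$ is bounded by $\frac32E_m(\Psi)$ on $[-1/2,1/2]$ and equals $1$ at $\theta=-1$. Chebyshev's inequality gives $\frac32E_m(\Psi)\,4^{m+1}\ge1$. The affine terms cancel, and the total probability of the cells is a constant. Hence, for large $n$,
\[
\Delta\ge\sigma^2(4^{-m}/K-K\sigma)\ge n^{-2s/p}e^{-K\sqrt{\log n}}.
\]

(c) One parameter changes $\Phi$ by at most $K\mu\le K\sqrt{\mu/n}$.

(d) Up to a fixed factor, the density of $(X,\xi)$ in a cell is $(1+\theta)(M+\xi C_0)+\xi\sigma b$ on the first half and $(1-\theta)(M+\xi C_0)$ on the second. It is affine in $\theta$. So the joint density of at most $m$ observations in a cell has the same mean under $\Pi_0$ and $\Pi_1$. The cell memberships have the same law under both priors, and the cells are independent given the memberships. The total variation distance is therefore at most the probability that some cell contains more than $m$ subjects. This probability is at most
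\[
\frac1\mu\cdot\frac{(n\mu)^{m+1}}{(m+1)!}\le\frac{ne^{-m^2}}{(m+1)!}\longrightarrow0.
\]
This completes the proof of Theorem \ref{thm:lower}. \qed

\end{document}
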